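\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of closed-form bounds\\on the median of the gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyon recently proved that, for every shape parameter $\alpha>0$, the median $\nu$ of the standard gamma distribution satisfies
$e^{-\gamma}<(2^{1/\alpha}-1-c/\alpha^2)\,\nu<\log 2$, where $\gamma$ is Euler's constant and
$c=(\frac12\log 2-\frac13)\log 2$. His proof combines several earlier theorems on the median with interval-arithmetic checks.
We give a short, self-contained proof, with a single case division, at $\alpha=1$, and no computation beyond arithmetic with
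two-digit values of the constants. The main step compares the mean and the median of an exponential transform of the gamma
variable. For $\alpha>1$ it gives $\nu<b/(e^{b/\alpha}-1)$, where $b$ is the median minus the mode, and the upper bound then
follows by comparing power series term by term. The same lemmas lead to a short proof of Lyon's earlier bounds
$\log 2-\frac13<2^{1/\alpha}\nu-\alpha<e^{-\gamma}$, also for every $\alpha>0$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X$ have the gamma density $t^{\alpha-1}e^{-t}/\Gamma(\alpha)$ on $t>0$, with distribution function $P(\alpha,t)$, and let
$\nu=\nu(\alpha)$ be its median. At $\alpha=1$ the median is $\log 2$, but in general one has to work with bounds and
expansions. The classical bounds $\alpha-\frac13<\nu<\alpha$ are due to \citet{chen1986}. \citet{choi1994} refined them at
integer $\alpha$, and \citet{berg2006,berg2008} proved that $\nu$ is convex with $0<\nu'<1$ and determined its asymptotics at
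$0$ and at $\infty$.

Lyon has sought elementary formulas that serve over the whole range of $\alpha$. His Forms A, B, and C \citep{lyon2026a} are
built on the functions
\begin{equation}
A=2^{1/\alpha}\nu-\alpha\,,\qquad B=(2^{1/\alpha}-1)\,\nu\,,\qquad C=(2^{1/\alpha}-1-c/\alpha^2)\,\nu\,,
\label{eq:ABC}
\end{equation}
with $c=(\frac12\log 2-\frac13)\log 2$. The bounds $\log 2-\frac13<A<e^{-\gamma}$ were conjectured in \citet{lyon2021} and
proved in \citet{lyon2023}, and \citet[Theorem~3]{lyon2026b} showed that $B-\log 2$ has the sign of $\alpha-1$. The new theorem
of \citet[Theorem~2]{lyon2026a} is that
\[
e^{-\gamma}<C<\log 2\qquad\text{for all }\alpha>0\,.
\]
Neither constant can be improved, as they are the limits of $C$ at $0$ and at $\infty$.

The proof given there, the only one we know, treats each inequality on three ranges of $\alpha$. It relies on the results just
quoted for $A$ and $B$, on the convexity of $\nu$, and on the bounds of \citet{adell2008} at integer $\alpha$. It is completed
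by numerical checks on three families of subintervals, 26 in all. The hardest part is the upper bound for $\alpha>1$, where the
margin $\log 2-C$ is below $0.007$ and decays like $\alpha^{-2}$.

Here we prove the theorem without assuming any result about the median. The hard part is handled by one inequality, which we
have not seen before:
\begin{equation}
\nu<\frac{b}{e^{b/\alpha}-1}\qquad\text{for }\alpha>1\,,\quad\text{where } b=\nu-(\alpha-1)\,.
\label{eq:key}
\end{equation}
It says that the mean of $e^{-bX/\nu}$ is less than its median. We prove it by folding the density about the median and
finding a single change of sign, which is the classical approach to mean--median--mode inequalities
\citep{groeneveld1977,vanzwet1979}. Our contribution is the choice of transform, and the way \eqref{eq:key} is turned into the
bound on $C$. The same folding gives, in a few lines each, the known facts about the median that we need. For the lower bound
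at $\alpha<1$ we use an inequality of \citet{alzer1997}, whose short proof is included.

Section~\ref{sec:fold} carries out the folding, Section~\ref{sec:small} treats Alzer's inequality, and Section~\ref{sec:C}
proves the theorem. Appendix~\ref{app:A} derives the bounds on $A$, which the main proof does not use. Throughout, we write
\[
x=1/\alpha\,,\qquad L=\log 2\,.
\]
The only numerical inputs are $0.69<L<0.70$, $0.57<\gamma<0.58$, and $0.56<e^{-\gamma}<0.57$, and in the appendix $\pi^2<10$.
In particular, $0<c<0.012$.

\section{Folding an exponential transform}
\label{sec:fold}

\paragraph{The folded density.}
For parameters $m>0$ and $0<s\le L$, put $Y=e^{s(1-X/m)}$. Then $0<Y<e^s\le 2$, and $Y>1$ exactly when $X<m$. On $(0,e^s)$ the
density $h$ of $Y$ is a constant times $y^{m/s-1}(s-\log y)^{\alpha-1}$, so
\begin{equation}
(\log h)'(y)=\frac1y\Big(\frac ms-1-\frac{\alpha-1}{s-\log y}\Big)\,.
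\label{eq:logh}
\end{equation}
Let $\delta(u)=h(1+u)-h(1-u)$ for $0<u<1$. Since $\mathrm{E}\,e^{-tX}=(1+t)^{-\alpha}$ for $t>0$,
\begin{equation}
\int_0^1\delta(u)\,du=2P(\alpha,m)-1\,,\qquad
\int_0^1u\,\delta(u)\,du=\mathrm{E}\,Y-1=e^s\Big(1+\frac sm\Big)^{-\alpha}-1\,.
\label{eq:moments}
\end{equation}
On the interval $I=(0,e^s-1)$, the function $\delta$ has the sign of
\[
\Psi(u)=\log h(1+u)-\log h(1-u)\,,
\]
and $\Psi(0)=0$. On the rest of $(0,1)$, which is empty if $s=L$, we have $h(1+u)=0$ and so $\delta<0$.

\begin{lemma}
\label{lem:fold}
Let $m>0$ and $0<s\le L$.
\begin{enumerate}
\item[(i)] If $\Psi'<0$ on $I$, then $\nu>m$.
\item[(ii)] If $m=\nu$, and $\Psi'$ agrees in sign on $I$ with a strictly decreasing function, then $\nu<s/(e^{sx}-1)$.
\end{enumerate}
When $s=L$, the opposite hypotheses ($\Psi'>0$; strictly increasing) give the opposite strict inequalities.
\end{lemma}

\begin{proof}
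In (i), $\delta<0$ on $(0,1)$, so $P(\alpha,m)<\frac12$ by \eqref{eq:moments}. In (ii), $\Psi$ starts at 0, rises, and then
falls, where either phase may be absent. So there is a $u_0\in[0,1]$ with $\delta>0$ on $(0,u_0)$ and $\delta<0$ on $(u_0,1)$.
As $m=\nu$, we have $\int_0^1\delta=0$, and therefore
\[
\int_0^1u\,\delta(u)\,du=\int_0^1(u-u_0)\,\delta(u)\,du<0\,.
\]
By \eqref{eq:moments}, $e^{sx}<1+s/\nu$, as claimed. When $s=L$, the interval $I$ is all of $(0,1)$, and the same arguments
apply to $-\Psi$ and $-\delta$.
\end{proof}

\paragraph{Two choices of parameters.}
Both applications of the lemma rest on the following fact, which is seen by differentiating:
\begin{equation}
(1+u)^v+(1-u)^v\quad\text{is strictly decreasing in }u\in(0,1)\text{, for each }v\in(0,1)\,.
\label{eq:concave}
\end{equation}
The first application is a direct proof of Lyon's result on $B$, which he deduced from a comparison between beta and gamma
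medians.

\begin{lemma}[\citealp{lyon2026b}]
\label{lem:B}
$B<L$ for $0<\alpha<1$, and $B>L$ for $\alpha>1$.
\end{lemma}

\begin{proof}
Take $s=L$ and $m=\nu$, and write $y_\pm=(1\pm u)/2$. From \eqref{eq:logh} and $(y-1)/\log y=\int_0^1y^v\,dv$,
\[
\frac{1-u^2}{2}\,\Psi'(u)=\sum_\pm(1-y_\pm)\Big(\frac\nu L-1+\frac{\alpha-1}{\log y_\pm}\Big)
=\frac\nu L-1+(1-\alpha)\int_0^1(y_+^v+y_-^v)\,dv\,.
\]
By \eqref{eq:concave}, the right side is strictly decreasing in $u$ if $\alpha<1$, and strictly increasing if $\alpha>1$.
Apply Lemma~\ref{lem:fold}(ii).
\end{proof}

In the second application we tie $m$ to $s$ so that $(\log h)'$ vanishes at the folding point $y=1$. This gives
\eqref{eq:key}. It also recovers the known bounds on $b$ \citep{chen1986,choi1994,berg2006,gaunt2021}; see \citet{pinelis2020}
for another elementary proof of $b>\frac23$.

\begin{lemma}
\label{lem:key}
Let $b=\nu+1-\alpha$. If $\alpha>1$, then $\frac23<b<L$ and $\nu<b/(e^{bx}-1)$. If $0<\alpha<1$, then $b>L$.
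\end{lemma}

\begin{proof}
Let $0<s\le L$, and suppose that $m=\alpha-1+s$ is positive. For $y\ne1$, \eqref{eq:logh} becomes
\[
(\log h)'(y)=-\frac{\alpha-1}{s\,w(y)}\,,\qquad w(y)=\frac{y\,(s-\log y)}{\log y}\,.
\]
For $u\in I$ we have $w(1+u)>0>w(1-u)$. Hence $\Psi'(u)$ has the sign of
\begin{equation}
(\alpha-1)\big(w(1+u)+w(1-u)\big)=(\alpha-1)\big(sK(u)-2\big)\,,
\label{eq:sign}
\end{equation}
where
\[
K(u)=\frac{1+u}{\log(1+u)}+\frac{1-u}{\log(1-u)}=\int_1^2\frac{(1+u)^v-(1-u)^v}{u}\,dv\,.
\]
For $1<v<2$, the numerator of the integrand vanishes at $u=0$, and it is strictly concave in $u$ by \eqref{eq:concave}. So $K$
is strictly decreasing on $(0,1)$, from $K(0+)=\int_1^2 2v\,dv=3$ to $K(1-)=2/L$.

Let $\alpha>1$. Then \eqref{eq:sign} is negative for $s=\frac23$ and positive for $s=L$, so Lemma~\ref{lem:fold}(i) gives
$\frac23<b<L$. We may therefore take $s=b$, which makes $m=\nu$. Since \eqref{eq:sign} is strictly decreasing in $u$,
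Lemma~\ref{lem:fold}(ii) gives $\nu<b/(e^{bx}-1)$.

Let $\alpha<1$ and $s=L$. If $m\le0$, then $\nu>m$ trivially. Otherwise \eqref{eq:sign} is negative, and $\nu>m$ by
Lemma~\ref{lem:fold}(i). In both cases $b>L$.
\end{proof}

\section{The median at small $\alpha$}
\label{sec:small}

Write $G=\Gamma(1+\alpha)^{1/\alpha}$. With $\psi$ the digamma function,
\begin{equation}
\log G=\int_0^1\psi(1+\alpha v)\,dv\,.
\label{eq:logG}
\end{equation}
This is concave in $\alpha$ because $\psi$ is concave, and it takes the values $-\gamma$ at $\alpha=0$ and $0$ at $\alpha=1$.
Thus
\begin{equation}
G\ge e^{-\gamma+\gamma\alpha}>e^{-\gamma}(1+\gamma\alpha)\qquad\text{for }0<\alpha<1\,.
\label{eq:Glow}
\end{equation}

\begin{lemma}[\citealp{alzer1997}]
\label{lem:alzer}
If $0<\alpha<1$, then $P(\alpha,Gz)<(1-e^{-z})^\alpha$ for all $z>0$.
\end{lemma}

\begin{proof}
Both sides are distribution functions in $z$, with densities $\alpha z^{\alpha-1}e^{-Gz}$ and
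$\alpha(1-e^{-z})^{\alpha-1}e^{-z}$. The logarithm of the second density over the first is
\[
(\alpha-1)\log\int_0^1e^{-zv}\,dv+(G-1)z\,,
\]
which vanishes at $z=0$ and is strictly concave, by the Cauchy--Schwarz inequality. It cannot keep one sign, because both
densities have mass 1, so it is first positive and then negative. Hence $(1-e^{-z})^\alpha-P(\alpha,Gz)$ rises from 0 and then
falls back to 0.
\end{proof}

At $z=\nu/G$ the lemma reads $2^{-x}<1-e^{-z}$. Put
$\phi(z)=z/(1-e^{-z})=\frac z2+\frac z2\coth\frac z2$, which exceeds $1+\frac z2$. Then
\begin{equation}
2^x\nu>G\,\phi(\nu/G)>G+\frac\nu2\qquad\text{for }0<\alpha<1\,.
\label{eq:small}
\end{equation}

\section{The bounds of Form C}
\label{sec:C}

\begin{theorem}[\citealp{lyon2026a}, Theorem~2]
\label{thm:C}
For every $\alpha>0$ we have $e^{-\gamma}<C<\log 2$; that is,
\[
\frac{e^{-\gamma}}{2^{1/\alpha}-1-c/\alpha^2}<\nu(\alpha)<\frac{\log 2}{2^{1/\alpha}-1-c/\alpha^2}\,.
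\]
\end{theorem}

\begin{proof}
Since $\frac12L^2-c=\frac13L$, the denominator is
\[
\Delta=2^x-1-cx^2=Lx\,q(x)\,,\qquad q(x)=1+\frac x3+\sum_{n\ge2}\frac{L^nx^n}{(n+1)!}\,.
\]
So $\Delta>0$ and $C=\nu\Delta=L\,q(x)\,\nu/\alpha$.

\emph{Upper bound, $\alpha\le1$.} As in Lyon's proof, $C<B\le L$, by Lemma~\ref{lem:B} and $\nu(1)=L$.

\emph{Upper bound, $\alpha>1$.} We must show that $\alpha/\nu>q(x)$. Let $d=\alpha-\nu=1-b$. By Lemma~\ref{lem:key}, $b$ and
$d$ lie in $(0,1)$, and we have both
\[
\frac\alpha\nu=\frac1{1-dx}=\sum_{n\ge0}d^nx^n\qquad\text{and}\qquad
\frac\alpha\nu>\frac{e^{bx}-1}{bx}=\sum_{n\ge0}\frac{b^nx^n}{(n+1)!}\,.
\]
Add one third of the first to two thirds of the second. The coefficient of $x$ becomes $\frac13(d+b)=\frac13$, so
\[
\frac\alpha\nu>1+\frac x3+\sum_{n\ge2}\Big(\frac13(n+1)!\,d^n+\frac23b^n\Big)\frac{x^n}{(n+1)!}\,.
\]
For $n\ge2$ we have $(n+1)!\ge6^{n/2}$, and $t\mapsto t^{n/2}$ is convex. Also
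$2d^2+\frac23b^2=\frac12(d+b)^2+\frac16(3d-b)^2\ge\frac12>L^2$. Therefore
\[
\frac13(n+1)!\,d^n+\frac23b^n\ge\frac13(6d^2)^{n/2}+\frac23(b^2)^{n/2}\ge\Big(2d^2+\frac23b^2\Big)^{n/2}>L^n\,,
\]
and $\alpha/\nu>q(x)$.

\emph{Lower bound, $\alpha\ge1$.} By Lemma~\ref{lem:key} and $\nu(1)=L>\frac23$, we have $\nu/\alpha>1-x/3$. Hence
\[
C>L\Big(1+\frac x3\Big)\Big(1-\frac x3\Big)\ge\frac89L>0.6>e^{-\gamma}\,.
\]

\emph{Lower bound, $\alpha<1$.} Since $x>1$, $\gamma L>\frac38$, and $L^2/16>c$,
\[
\gamma\alpha\Delta=\gamma L\,q(x)>\frac38\Big(\frac43+\frac{L^2x^2}{6}\Big)>\frac12+cx^2\,.
\]
Adding $\Delta$ gives $(1+\gamma\alpha)\Delta>2^x-\frac12$. Now \eqref{eq:small} and \eqref{eq:Glow} give
\[
(1+\gamma\alpha)\,C>\Big(2^x-\frac12\Big)\nu>G>e^{-\gamma}(1+\gamma\alpha)\,.\qedhere
\]
\end{proof}

\begin{remark}
Expanding \eqref{eq:key} as $\alpha\to\infty$ shows why it is accurate enough. It gives
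$\nu\le\alpha-\frac13+\frac{2}{81}x+O(x^2)$. The coefficient $\frac2{81}\approx0.025$ lies between the true coefficient
$\frac8{405}\approx0.020$ \citep{choi1994,berg2006} and the coefficient $\frac19-\frac16L^2\approx0.031$ of the upper bound in
Theorem~\ref{thm:C}. At $\alpha=1$, the two sides of \eqref{eq:key} are equal.
\end{remark}

\section{Summary}
\label{sec:summary}

The upper bound $C<\log 2$ comes from comparing the mean and the median of $e^{-sX/\nu}$, with $s=\log 2$ for $\alpha<1$ and
$s=\nu+1-\alpha$ for $\alpha>1$. The lower bound $C>e^{-\gamma}$ comes from Alzer's inequality for $\alpha<1$, and for
$\alpha\ge1$ from $\nu>\alpha-\frac13$, which the folding supplies along the way. Each of these inputs is proved by a sign
argument for a difference of densities, with $\alpha$ held fixed. We do not address the monotonicity of $A$ and $C$, which
\citet{lyon2026a} leaves open.

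\appendix
\section{The bounds of Form A}
\label{app:A}

Theorem~1 of \citet{lyon2026a} restates the bounds on $A$. The proof there uses the convexity of $\nu$, the values of $\nu'$ at
$\frac12$ and 1, and a lemma of Akalin on the gamma function. With the results above, we need only one further fact, the
concavity of $G$ itself. We claim no novelty for it; integral representations of $\log G$ like the one used here appear in
\citet{berg2002} and \citet{vogt2002}.

\begin{lemma}
\label{lem:G}
The function $G$, with $G(0)=e^{-\gamma}$, is concave for $\alpha\ge0$, and $G<e^{-\gamma}+\alpha/2$ for $\alpha>0$.
\end{lemma}

\begin{proof}
Let $\ell=\log G$. Differentiate \eqref{eq:logG}, use $\psi'(1+z)=\sum_{n\ge1}(n+z)^{-2}$, and substitute $v=n/t$ in the $n$th
term:
\[
\ell'=\sum_{n\ge1}\int_0^1\frac{v\,dv}{(n+\alpha v)^2}=\int_1^\infty\rho(t)\,dt\,,\qquad
\rho(t)=\frac{\lfloor t\rfloor}{t\,(t+\alpha)^2}\le\frac1{(t+\alpha)^2}\,.
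\]
Then
\[
(\ell')^2=2\int_1^\infty\rho(t)\int_t^\infty\rho(r)\,dr\,dt\le2\int_1^\infty\frac{\rho(t)}{t+\alpha}\,dt=-\ell''\,,
\]
so $G''=G\,\big(\ell''+(\ell')^2\big)\le0$. The last claim follows from $G'(0)=e^{-\gamma}\pi^2/12<\frac12$.
\end{proof}

\begin{theorem}[\citealp{lyon2023}]
\label{thm:A}
For every $\alpha>0$ we have $\log 2-\frac13<A<e^{-\gamma}$.
\end{theorem}

\begin{proof}
By \eqref{eq:ABC}, $A=B+\nu-\alpha$.

\emph{Both bounds, $\alpha\ge1$.} Lemma~\ref{lem:key} and $\nu(1)=L$ give $-\frac13<\nu-\alpha\le L-1$. Lemma~\ref{lem:B} and
Theorem~\ref{thm:C} give $L\le B=C+cx^2\nu<L+c$. Adding, we get $L-\frac13<A<2L-1+c<e^{-\gamma}$. (The lower half is the
argument of \citet{lyon2026a}, rearranged.)

\emph{Upper bound, $\alpha<1$.} By Lemma~\ref{lem:B}, $\nu/\alpha<Lx/(2^x-1)$, and the right side decreases in $x$. If
$\frac12\le\alpha<1$, then $\nu<L\alpha$, so
\[
A<L-(1-L)\alpha\le\tfrac12(3L-1)<0.55<e^{-\gamma}\,.
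\]
If $\alpha<\frac12$, then $\nu<\frac23L\alpha<\alpha/2$. The distribution function $(z/(1+z))^\alpha$ has density
$\alpha z^{\alpha-1}(1+z)^{-\alpha-1}$. The logarithm of the density of $X/G$ over this one is $(\alpha+1)\log(1+z)-Gz$, which
is strictly concave and vanishes at 0. As in the proof of Lemma~\ref{lem:alzer}, it follows that
$P(\alpha,Gz)>(z/(1+z))^\alpha$. At $z=\nu/G$ this says that $2^x\nu<G+\nu$, and Lemma~\ref{lem:G} gives
$2^x\nu<e^{-\gamma}+\alpha$.

\emph{Lower bound, $\alpha<1$.} The function $\phi$ in \eqref{eq:small} is convex, since
$(t\coth t)''=2(t\coth t-1)/\sinh^2t>0$. Its tangent lines at $0$ and at $L$ are $1+z/2$ and $2L^2+2(1-L)z$, and $\phi$ lies
above their average $\frac12+L^2+(\frac54-L)z$. Also $\nu>\alpha-1+L$, by Lemma~\ref{lem:key}. So \eqref{eq:small} gives
\[
A>R(\alpha)\,,\qquad R(\alpha)=\Big(\frac12+L^2\Big)G+\Big(\frac54-L\Big)(\alpha-1+L)-\alpha\,.
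\]
By Lemma~\ref{lem:G}, $R$ is concave, so it suffices to check the two ends of $[0,1]$. At one end,
$R(1)=\frac54L-\frac12>L-\frac13$, because $L>\frac23$. At the other,
\[
R(0)>0.97\cdot0.56-0.56\cdot0.31=0.3696>L-\tfrac13\,.\qedhere
\]
\end{proof}

\end{document}
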